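# SHARP WORST-CASE RATES FOR ONLINE DECISION MAKING WITH COVARIATES WHEN LINEAR CONSTRAINTS BIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real-time decision can be made by solving an optimization problem offline at $n$ covariate values and predicting the solution at the value observed online. For strongly convex objectives with interior solutions, the optimality gap is known to vanish at a rate that improves without limit with the smoothness. We show that this fails once linear constraints may bind. We consider predictors trained on exact solutions, covariates in a $d$-dimensional cube, a fixed full-dimensional polyhedron whose constraints have rank $r\ge1$, and objectives that are at least three times differentiable, with a fixed and sufficiently large bound on the derivatives. Whatever the smoothness, the best worst-case gap has order $n^{-2/d}$ on grids (for $r\ge2$), $n^{-4/(d+\min\{r-1,d\})}$ on general fixed designs, and $n^{-4/d}$ on sequential designs. The upper and lower bounds match up to constant factors.

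## 1 INTRODUCTION

Simulation optimization is usually too slow to be started after the covariates of a decision have been observed. The offline-simulation-online-application framework of Hong and Jiang (2019) therefore moves the expensive work to an earlier stage. Luo et al. (2024) apply it to strongly convex problems. They solve the problem exactly on a grid of $n$ points in a $d$-dimensional covariate space and fit a predictor to the solutions. The optimality gap is $O(n^{-2/d})$ for the nearest neighbor (NN) predictor. For kernel ridge regression (KRR) it is $O(n^{-2\nu/d})$, where $\nu\le q-1$ and $q$ is the smoothness of the objective. The number $d_\theta$ of decision variables appears in neither exponent, so they recommend the approach when decisions are many and covariates are few.

The KRR exponent is what one obtains by squaring the classical optimal recovery error for a smooth function (Novak 1988). The main room for improvement thus lies in the hypotheses. Condition 3 of Luo et al. (2024) requires every optimal solution to be interior, which excludes an order quantity that drops to zero or a capacity that is sometimes exhausted. We ask how much of their theory survives without it.

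Related work leaves this question open. Lin et al. (2025) treat inexact offline solutions but retain interiority. Pan et al. (2026) allow constraints and give matching bounds over arbitrary predictors. Their objectives are only Lipschitz in the covariates, and their result corresponds to a gap of order $n^{-1/d}$, so it does not show what smoothness can gain. Hauser (2017) points out the importance of sampling every region on which the active constraints are constant. Bemporad and Filippi (2006) and Zuliani and Açıkmeşe (2026) approximate constrained solution maps, but they use the problem data as well as the solutions. For univariate functions with isolated singularities, Arandiga et al. (2005) show a loss of approximation order on grids, and Plaskota et al. (2008) show the benefit of adaptive sampling.

In this paper we determine the worst-case rates for smooth strongly convex objectives on a polyhedron whose constraints have rank $r$, under Conditions 1–3 of Section 3. For every smoothness $3\le q\le\infty$, the rate is

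- $n^{-2/d}$ on product grids if $r\ge2$, so no predictor trained on a grid, KRR included, improves on NN;
- $n^{-4/(d+\min\{r-1,d\})}$ on the best design fixed in advance;
- $n^{-4/d}$ on the best sequential design.

A bounded polyhedron has $r=d_\theta$. The number of decision variables then enters the fixed-design exponent, and for $d_\theta>d$ no fixed design has a better rate than NN on a grid. Sequential sampling removes $d_\theta$ from the exponent again.

The lower bounds come from a constraint that is released on a small set of covariates, where the solution moves by about $h^2$. This set has width $h$, and each further independent constraint can narrow it to $h^2$ in one more direction. The harder part is to show that nothing worse can happen. Our upper bounds need neither strict complementarity nor linear independence of the active constraints.

Section 2 describes the problem and the algorithms, and Section 3 proves the rates. Section 4 works out an example, and Section 5 concludes.

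## 2 PROBLEM SETTINGS AND ALGORITHMS

For covariates $x\in\mathscr X=[0,1]^d$, consider

$$\theta_f(x)=\arg\min_{\theta\in\Theta}f(\theta,x),\qquad \Theta=\{\theta\in\mathbb R^{d_\theta}: s_j(\theta)=a_j^\top\theta-b_j\ge0,\ j=1,\dots,J\},$$

where $\|a_j\|=1$ and $\|\cdot\|$ is the Euclidean norm. We call $s_j(\theta)$ the slack of constraint $j$. Let

$$r=\operatorname{rank}(a_1,\dots,a_J),\qquad k=\min\{r-1,d\},\qquad E=\{v:a_j^\top v=0\text{ for all }j\}.$$

For a set $S$ of constraints, write $\Theta_S=\{\theta\in\Theta:s_j(\theta)=0\text{ for }j\in S\}$.

An algorithm knows $\Theta$ but not $f$. It obtains $\theta_f(x_i)$ at no more than $n$ design points and returns a predictor $\hat\theta:\mathscr X\to\Theta$, whose optimality gap is

$$\Delta(x)=f(\hat\theta(x),x)-f(\theta_f(x),x).$$

A *grid* is a deterministic product of $d$ finite sets. A *fixed design* is chosen, possibly at random, before any solution is seen. In a *sequential design*, each point may depend on earlier solutions and on randomization.

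### 2.1 Local Quadratic Models and Rounding

Fix $L\ge1$. A *quadratic model* is an objective $\frac12(\theta-y(x))^\top H(\theta-y(x))$, with $H\succeq I$ and $y$ affine, whose $\theta$-gradient is $L$-Lipschitz in $(\theta,x)$. Let $\mathscr U$ be the set of solution maps of these models over $\Theta$. Put

$$C_0=L(1+L^2)/2,\qquad M=12d\,2^{d/2},\qquad C_1=25M^2C_0 .$$

For an integer $N$, let $h=1/N$ and divide $\mathscr X$ into $N^d$ closed cubes of side $h$, called cells. For a cell $Q$ with center $z_Q$, the models that fit the nearby data form the set

$$\mathscr V_Q=\{u\in\mathscr U:\ \|u(x_i)-\theta_f(x_i)\|\le C_1h^2\text{ at every solved point }x_i\text{ within }5Mh\text{ of }z_Q\}.$$

Their *spread* at $x$ is $U_Q(x)=\operatorname{diam}\{u(x):u\in\mathscr V_Q\}$. It cannot increase when more points are solved.

When constraints bind, a solution error $\delta$ can produce a gap of order $\delta$ instead of $\delta^2$. To prevent this we round, in the spirit of active-set identification (Facchinei et al. 1998). Let $\mathrm{Round}_\delta(\theta)$ be the projection of $\theta$ onto $\Theta_S$, where $S=\{j:s_j(\theta)\le\delta\}$.

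### 2.2 Fixed and Sequential Designs

Let $G=\{i^2h^2,\ 1-i^2h^2: i=0,\dots,N\}$. Our fixed design is

$$X_N=\{x\in\{0,h^2,2h^2,\dots,1\}^d:\text{ at least }d-k\text{ coordinates of }x\text{ lie in }G\}.$$

It is a union of grids that are fine in $k$ directions and coarse in the others, and it has $O(N^{d+k})$ points.

Our sequential design treats each cell $Q=I_1\times\dots\times I_d$ in turn. It adapts the bisection of cross-sections that Goldberg and Marmolejo-Cossío (2021) use to learn convex partitions. Let $\hat Q$ be the concentric cube of side $3h$, intersected with $\mathscr X$. An *$l$-slice* is a set $T=I_1\times\dots\times I_l\times\{c\}\subseteq\hat Q$, where $c\in\mathbb R^{d-l}$. Write $T_t$ and $T_{[a,b]}$ for the sets obtained by replacing $I_l$ with $\{t\}$ and $[a,b]$. Let $\eta_l=2C_1\Lambda^lh^2$, where $\Lambda\ge1$ is a constant.

- **Learn**$(T)$. If $l=0$, solve the problem at the point $T$. Otherwise call Refine$(T,I_l)$.
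- **Refine**$(T,[a,b])$. Put $\tau=b-a$, and call Learn$(T_t)$ for each $t\in\{a-\tau,a,b,b+\tau\}\cap[0,1]$. If $U_Q\le\eta_l$ throughout $T_{[a,b]}$, return. Otherwise call Refine on both halves of $[a,b]$.

### 2.3 Algorithm Procedure

The constants $\Lambda$ and $C_2$ below are sufficiently large and depend only on $\Theta$, $d$ and $L$.

**Algorithm 1** Offline stage.

1. Either solve the problem at every point of $X_N$ (fixed design), or call Learn$(Q)$ for every cell $Q$ (sequential design).
2. For each cell $Q$, store any $u_Q\in\mathscr V_Q$.

**Algorithm 2** Online stage.

1. Observe $x$ and find a cell $Q$ containing it.
2. Return $\hat\theta(x)=\mathrm{Round}_\delta(u_Q(x))$ with $\delta=C_2h^2$.

The online stage solves two quadratic programs and runs no simulation. We measure offline cost by the number of problems solved. Fitting $u_Q$ and testing the spread are finite-dimensional computations whose arithmetic cost we do not analyze.

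## 3 RATE OF CONVERGENCE OF THE WORST-CASE OPTIMALITY GAP

We work under the following conditions.

**Condition 1** The covariate domain is $[0,1]^d$, the polyhedron $\Theta$ has nonempty interior, and $r\ge1$.

**Condition 2** For some $3\le q\le\infty$, the objective is $q$ times continuously differentiable on $\mathbb R^{d_\theta}\times\mathscr X$ and satisfies $\nabla^2_{\theta\theta}f\succeq I$. The derivatives of $g=\nabla_\theta f$ in $(\theta,x)$ of orders $1,\dots,q-1$ have operator norm at most $L$.

**Condition 3** We have $L\ge L_0$, where $L_0$ depends only on $\Theta$ and $d$ and is specified in Section 3.2.

Condition 3 is needed only for the lower bounds. Let $\mathscr F_q$ be the class of objectives satisfying Condition 2. It contains the quadratic models.

**Definition 1** The minimax gap $R_n^{\rm grid}$, $R_n^{\rm fix}$ or $R_n^{\rm seq}$ is the infimum of $\sup_{f\in\mathscr F_q}\sup_{x\in\mathscr X}\mathbb E\,\Delta(x)$ over all algorithms with at most $n$ design points of the corresponding kind. The expectation is over the algorithm's randomization.

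Throughout, $c$ and $C$ are positive constants that depend only on $\Theta$, $d$ and $L$ and may change from line to line. Both $n$ and $N$ are sufficiently large.

### 3.1 Stability and Interpolation of Optimal Solutions

Hoffman (1952) proves that the distance from a point to the solution set of a consistent linear system is at most a constant times the largest violation. Also, if $\Theta_S$ is empty, the linear program $\min_{\theta\in\Theta}\max_{j\in S}s_j(\theta)$ has a positive value. Hence there is $\delta_0>0$ such that

$$\theta\in\Theta,\quad s_j(\theta)\le\delta\le\delta_0\text{ for all }j\in S\quad\Longrightarrow\quad \Theta_S\ne\emptyset,\quad \operatorname{dist}(\theta,\Theta_S)\le C\delta. \tag{1}$$

Let $\mathscr N(\theta)$ be the cone generated by the $a_j$ that are active at $\theta$. The optimality condition is $g(\theta_f(x),x)\in\mathscr N(\theta_f(x))$. The first lemma collects standard perturbation estimates (compare Robinson 1980).

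**Lemma 1** *Let $f\in\mathscr F_3$, $\theta\in\Theta$, $\nu\in\mathscr N(\theta)$ and $\varepsilon=\|g(\theta,x)-\nu\|$. Then*

$$\tfrac12\|\theta-\theta_f(x)\|^2\le f(\theta,x)-f(\theta_f(x),x)\le\tfrac12\varepsilon^2. \tag{2}$$

*Consequently $\theta_f$ is $L$-Lipschitz, and for each $z\in\mathscr X$ some $u\in\mathscr U$ satisfies $\|u(x)-\theta_f(x)\|\le C_0\|x-z\|^2$ for all $x$.*

*Proof.* Let $t=\|\theta-\theta_f(x)\|$. Since $\nu^\top(\theta_f(x)-\theta)\ge0$, strong convexity places the gap between $t^2/2$ and $\varepsilon t-t^2/2\le\varepsilon^2/2$. Taking $\theta=\theta_f(x')$ and $\nu=g(\theta,x')$ gives $\varepsilon\le L\|x-x'\|$ and the Lipschitz bound.

The linearization of $g$ at $(\theta_f(z),z)$ is the gradient of a quadratic model. At $(\theta_f(x),x)$ it differs from $g$ by at most $C_0\|x-z\|^2$. Apply (2) to this model with $\theta=\theta_f(x)$ and $\nu=g(\theta,x)$. □

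For $z=z_Q$, we call this $u$ the *Taylor model* of $Q$. It always belongs to $\mathscr V_Q$, and it is within $C_1h^2$ of $\theta_f$ on $\hat Q$.

**Lemma 2** *If $U_Q\le Ch^2$ on every cell $Q$, then Algorithm 2 with $C_2\ge C+C_1$ has $\sup_x\Delta(x)=O(h^4)$.*

*Proof.* Comparison with the Taylor model gives $\|u_Q(x)-\theta_f(x)\|\le\delta=C_2h^2$. Every constraint active at $\theta_f(x)$ therefore has slack at most $\delta$ at $u_Q(x)$, and so is active at $\hat\theta(x)$. It follows that $g(\theta_f(x),x)^\top(\hat\theta(x)-\theta_f(x))=0$. By (1), $\Delta(x)\le\frac L2\|\hat\theta(x)-\theta_f(x)\|^2=O(\delta^2)$. □

The next lemma says when linear interpolation is accurate even though the active constraints change.

**Lemma 3** *Let $f\in\mathscr F_3$.*

*(a) Let $x=\sum_i\mu_ix_i$ be a convex combination of points of $\mathscr X$ within distance $\rho$ of $x$, and let $\bar\theta=\sum_i\mu_i\theta_f(x_i)$. If every constraint active at some $\theta_f(x_i)$ has slack at most $\delta$ at $\bar\theta$, then $\|\theta_f(x)-\bar\theta\|\le C(\delta+\rho^2)$.*

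*(b) Let $x_i=x_0+iv\in\mathscr X$ and $\theta_i=\theta_f(x_i)$ for $i=0,1,2,3$. If $\|\theta_{i-1}-2\theta_i+\theta_{i+1}\|\le\delta$ for $i=1,2$, then on the segment $[x_1,x_2]$ the map $\theta_f$ is within $C(\delta+\|v\|^2)$ of its linear interpolant.*

*Proof.* (a) If $\delta>\delta_0$, the Lipschitz bound suffices. Otherwise let $S$ consist of the constraints active at some $\theta_f(x_i)$. By (1), some $\tilde\theta\in\Theta_S$ is within $C\delta$ of $\bar\theta$. The vector $\nu=\sum_i\mu_ig(\theta_f(x_i),x_i)$ belongs to $\mathscr N(\tilde\theta)$. Expand each term about $(\bar\theta,x)$. The linear terms cancel and $\|\theta_f(x_i)-\bar\theta\|\le2L\rho$, so $\|\nu-g(\bar\theta,x)\|\le C\rho^2$. Now apply (2) at $\tilde\theta$.

(b) If $s_j(\theta_1)=0$, then $s_j(\theta_2)\le s_j(\theta_0)-2s_j(\theta_1)+s_j(\theta_2)\le\delta$. Likewise $s_j(\theta_2)=0$ implies $s_j(\theta_1)\le\delta$. Part (a) applies. □

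### 3.2 Indistinguishable Objectives and Grids

A minimal face of $\Theta$ is a translate of $E$. Put the origin on such a face. The constraints active there define a cone $K_0+E$ that contains $\Theta$ and agrees with it near the origin. Here $K_0$ is pointed and has nonempty interior in the $r$-dimensional space $E^\perp$.

Choose orthonormal coordinates $\theta=(w,t,v)\in\mathbb R^{r-1}\times\mathbb R\times E$ such that $t\ge0$ on $K_0$ and $K_0\cap\{t=0\}=\Phi\times\{0\}$ is a facet. When $r=1$, the coordinate $w$ is absent. By Hoffman's bound, there is $A\ge1$ with

$$\operatorname{dist}(w,\Phi)\le(A-1)t\qquad\text{for }(w,t)\in K_0 .$$

The cone $\Phi$ is pointed and full-dimensional, and so is its dual $\Phi^*=\{\lambda:\lambda^\top w\ge0\text{ for all }w\in\Phi\}$. We may therefore choose $\alpha$ and $\beta$ with $\alpha^\top w\ge A\|w\|$ on $\Phi$ and $\beta^\top\lambda\ge A\|\lambda\|$ on $\Phi^*$.

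For $y\in\mathbb R^{r-1}$, $\gamma\in\mathbb R$ and $i=1,2$, define

$$F_i(\theta;y,\gamma)=\|w-y\|^2+2t\left[\alpha^\top w+\beta^\top(w-y)-\gamma\right]+\kappa_it^2+\|v\|^2,\qquad \kappa_i=i+2\|\alpha+\beta\|^2 .$$

Both Hessians are at least $I$, because $2t(\alpha+\beta)^\top w\ge-\frac12\|w\|^2-2\|\alpha+\beta\|^2t^2$.

**Lemma 4** *There is $c_*>0$, depending only on $\Theta$, with the following properties.*

*(a) If $\gamma\le\|y\|\le c_*$, then $F_1$ and $F_2$ have the same minimizer over $\Theta$, with the same value and gradient there. For $y=0$, the minimizer and the value are zero.*

*(b) If $y=0$ and $0<\gamma\le c_*$, their minimizers are at least $c\gamma$ apart. The two optimality gaps of any feasible decision then sum to at least $c\gamma^2$.*

*Proof.* We minimize over $K_0+E$. For small $c_*$ the minimizers found are near the origin, so they lie in $\Theta$.

(a) Let $w^*$ be the projection of $y$ onto $\Phi$ and $\lambda=w^*-y$. Then $\lambda\in\Phi^*$, $\lambda^\top w^*=0$ and $\|\lambda\|\le\|y\|\le\|w^*\|+\|\lambda\|$. At $(w^*,0,0)$, both objectives have value $\|\lambda\|^2$ and gradient $2(\lambda,\tau,0)$, where

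$$\tau=\alpha^\top w^*+\beta^\top\lambda-\gamma\ge(A-1)\|y\|.$$

For $(w,t)\in K_0$ we get $\lambda^\top(w-w^*)+\tau t\ge-\|\lambda\|(A-1)t+\tau t\ge0$. The point is therefore optimal.

(b) Let $m$ be the minimum of $\|w\|^2+2(\alpha+\beta)^\top w$ subject to $(w,1)\in K_0$, attained at $w_1$. Then $m\ge-\|\alpha+\beta\|^2$. By homogeneity, the minimum of $F_i$ for fixed $t\ge0$ is $(\kappa_i+m)t^2-2\gamma t$. The minimizer is thus $\gamma(\kappa_i+m)^{-1}(w_1,1,0)$. This gives the separation, and the first inequality in (2) gives the bound on the gaps. □

We take objectives $f_i(\theta,x)=F_i(\theta;y(x),\gamma(x))$, where $y$ is affine and $\gamma$ is at most quadratic, with coefficients bounded in terms of $\Theta$ and $d$. The derivatives of $\nabla_\theta f_i$ are then bounded by a constant $L_0(\Theta,d)$, which is the constant in Condition 3. These objectives are polynomials of degree at most three and belong to $\mathscr F_\infty$. Put $c_1=c_*/\sqrt d$.

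**Theorem 1** Under Conditions 1–3 and for $r\ge2$, $R_n^{\rm grid}\asymp n^{-2/d}$. The rate is attained by NN on a uniform grid.

*Proof.* By (2), using $\theta_f(x')$ at $x$ gives a gap of at most $L^2\|x-x'\|^2/2$. This proves the upper bound.

In any grid, some coordinate, say the first, takes at most $n^{1/d}$ values. For $N=\lceil2n^{1/d}\rceil$, one of the $N$ disjoint slabs $|x_1-z_1|<h/2$ is therefore free of design points. Take $y(x)=c_1(x_1-z_1,0,\dots,0)$ and $\gamma=c_1h/4$. By Lemma 4(a), $f_1$ and $f_2$ produce the same data. By Lemma 4(b), one of them has $\mathbb E\,\Delta(x)\ge ch^2$ at a point with $x_1=z_1$. □

### 3.3 Fixed Designs

The following lemma is the main step. It shows that two models cannot agree on $X_N$ and still differ between its points.

**Lemma 5** *For the design $X_N$, we have $U_Q\le Ch^2$ on every cell $Q$.*

*Proof.* Let $u,u'\in\mathscr V_Q$. Both are $L$-Lipschitz. If $k=d$, every point is within $\sqrt d\,h^2$ of $X_N$, and the claim follows. Assume $k=r-1<d$.

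Any point of $Q$ is within $Ch^2$ of a point $x^0$ with $\rho_i=\min\{x_i^0,1-x_i^0\}\ge(8Mh)^2$ for all $i$. It suffices to bound $u-u'$ at $x^0$. Introduce coordinates $\xi$ by

$$x_i=x_i^0+Mh\sqrt{\rho_i}\,\xi_i,\qquad\|\xi\|\le4,$$

and regard all maps as functions of $\xi$. On this ball, $|x_i-x_i^0|\le\rho_i/2$ and $\|x-x^0\|\le4Mh$.

Call $\xi$ *observed* if at least $d-k$ coordinates of $x$ lie in $G$. In that case $x$ is within $\sqrt d\,h^2$ of a design point, which is itself within $5Mh$ of $z_Q$. Hence $\|u-u'\|\le Ch^2$ at observed points.

*Step 1: Let $\|\zeta\|\le3$ and let $V$ be a subspace of dimension $d-k$. Then $\zeta$ is a convex combination of observed points of $\zeta+V$ within distance $1/2$ of $\zeta$.*

If $x_i^0\le1/2$, then $x_i$ is within $2h\sqrt{x_i}\le3h\sqrt{\rho_i}$ of a square $j^2h^2\in G$. The case $x_i^0>1/2$ is symmetric. So $x_i$ can be brought into $G$ by changing $\xi_i$ by at most $3/M$.

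Let $v_1,\dots,v_{d-k}$ be an orthonormal basis of $V$. By the Cauchy–Binet formula, the matrix with these columns has a square submatrix of order $d-k$ whose determinant is at least $2^{-d/2}$ in absolute value. Its singular values are at most one, so its inverse has norm at most $2^{d/2}$. Using the corresponding $d-k$ coordinates, we can move each point $\zeta\pm v_l/4$ along $V$ to an observed point, over a distance of at most

$$2^{d/2}\cdot3\sqrt d/M=1/(4\sqrt d).$$

Every unit vector $w\in V$ has inner product at least $1/\sqrt d$ with some $\pm v_l$. The corresponding observed point $\xi$ satisfies $w^\top(\xi-\zeta)\ge0$. Thus no hyperplane strictly separates $\zeta$ from these points, which proves Step 1.

*Step 2: If in addition $u$ is within $\varepsilon$ of an affine map $\ell$ on the disc $\{\zeta+v:v\in V,\|v\|\le1\}$, then*

$$\|u(\zeta)-u'(\zeta)\|\le C_3(\varepsilon+h^2). \tag{3}$$

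Write $\zeta=\sum_i\mu_i\xi^i$ as in Step 1, and let $\varepsilon'=\varepsilon+Ch^2$, so that $\|u'(\xi^i)-\ell(\xi^i)\|\le\varepsilon'$. Then $\bar\theta=\sum_i\mu_iu'(\xi^i)$ is within $\varepsilon'$ of $\ell(\zeta)$. Suppose that constraint $j$ is active at $u'(\xi^i)$. The point $2\xi^i-\zeta$ lies in the disc and $u$ is feasible there, so

$$s_j(\ell(\zeta))=2s_j(\ell(\xi^i))-s_j(\ell(2\xi^i-\zeta))\le2\varepsilon'+\varepsilon .$$

Hence $s_j(\bar\theta)\le4\varepsilon'$. Lemma 3(a), applied to $u'$, gives (3).

*Step 3: Reduction to a cone.*

The ball contains an observed point, so both maps stay within $Ch$ of $u(0)$ on it. Constraints outside $S=\{j:s_j(u(0))\le\delta_0\}$ are therefore inactive and may be dropped. By (1), we may place the origin of the decision space in $\Theta_S$. The remaining constraints then define the cone $K=\{\theta:a_j^\top\theta\ge0,\ j\in S\}$.

Now $u=P(y)$ and $u'=P'(y')$, where $y,y'$ are affine and $P,P'$ are the projections onto $K$ in the norms given by the two Hessians. These projections are positively homogeneous and $\sqrt L$-Lipschitz. Let $\pi$ be the orthogonal projection onto $E^\perp$. Since $K+E=K$,

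$$u=P(\pi y)+(I-\pi)y,\qquad u'=P'(\pi y')+(I-\pi)y'. \tag{4}$$

Since $K$ has nonempty interior, some unit vector $p\in E^\perp$ satisfies $a_j^\top p\ge c_0>0$ for all $j\in S$. There are finitely many sets $S$, so $c_0$ can be chosen to depend only on $\Theta$.

Write $\pi y(\xi)=b+B\xi$, and let $\sigma$ be the $r$th largest singular value of $B:\mathbb R^d\to E^\perp$.

*Step 4: The case $c_0\sigma\le C_3h^2$.*

The restriction of $B$ to some subspace of dimension $d-r+1=d-k$ has norm at most $\sigma$. By (4), Step 2 applies with $\zeta=0$ and $\varepsilon=\sqrt L\sigma$, and gives the required bound.

*Step 5: The case $c_0\sigma>C_3h^2$.*

Here $B$ is onto. Let $W=(\ker B)^\perp$, and let $z\in W$ solve $b+Bz=0$. Take $\zeta\in W$ with $\|\zeta\|\le3$ and $\|\zeta-z\|\ge1$. The space $V=\ker B+\mathbb R(\zeta-z)$ has dimension $d-k$. On the disc of Step 2 we have $\pi y=(1+t)B(\zeta-z)$, where $t$ is a linear coordinate with $|t|\le1$. By homogeneity, $u$ is affine on this disc. Therefore

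$$\|u(\zeta)-u'(\zeta)\|\le C_3h^2. \tag{5}$$

If $\|z\|\ge1$, take $\zeta=0$ and we are done. Otherwise (5) holds at $z+w$ and $z+2w$ for every unit vector $w\in W$.

First choose $w$ so that $Bw$ is a positive multiple of $p$. The multiple is at least $\sigma$, so at both points $a_j^\top y\ge c_0\sigma>C_3h^2$ for all $j\in S$. Thus $u=y$ at these points. By (5), $u'$ is interior to $K$ there, so $u'=y'$ as well. Extrapolating the affine map $y-y'$ to $z$ gives

$$\|\pi y'(z)\|=\|\pi(y'(z)-y(z))\|\le3C_3h^2 .$$

Next choose $w$ with $z+\|z\|w=0$. By (4) and homogeneity, $u(z+tw)$ is affine in $t\ge0$, and $u'(z+tw)$ is within $3\sqrt LC_3h^2$ of an affine function of $t\ge0$. Their difference is $O(h^2)$ at $t=1$ and $t=2$. It is therefore $O(h^2)$ at $t=\|z\|<1$, which is the point $\xi=0$. □

**Theorem 2** Under Conditions 1–3,

$$R_n^{\rm fix}\asymp n^{-4/(d+\min\{r-1,d\})}.$$

The rate is attained by Algorithms 1 and 2 with the design $X_N$.

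*Proof.* Lemmas 2 and 5 give a gap of $O(N^{-4})$ from $O(N^{d+k})$ points.

For the lower bound, take the least $N$ with $N^{d+k}\ge2n$. Divide $\mathscr X$ into $N^{d+k}$ boxes whose first $k$ sides have length $h^2$ and whose other sides have length $h$. Some box has no design point in its interior with probability at least $1/2$. Let $z$ be its center, and set

$$y(x)=c_1(x_1-z_1,\dots,x_k-z_k,0,\dots,0),\qquad \gamma(x)=c_1\Big(\frac{h^2}8-\sum_{i>k}(x_i-z_i)^2\Big). \tag{6}$$

Outside the open box, either $\|y\|\ge c_1h^2/2$ or $\gamma<0$. In both cases $\gamma<\|y\|\le c_*$. By Lemma 4(a), the algorithm returns the same predictor for $f_1$ and $f_2$ whenever it misses the box. By Lemma 4(b), one of the two objectives has $\mathbb E\,\Delta(z)\ge ch^4$. □

**Remark 1** The inequality $\gamma<\|y\|$ holds on a neighborhood of each design point outside the box, and likewise outside the slab of Theorem 1. Both lower bounds therefore persist if the solver also reports optimal values, Lagrange multipliers, and any existing derivatives of these or of the solution with respect to $x$. They do not cover algorithms with other access to $f$, such as its Hessian.

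### 3.4 Sequential Designs

Bisection alone would cost a power of $\log N$ in each cell. The next lemma removes this factor by showing that few cells contain a sharp kink. Write $D_vF(x)=F(x+v)-2F(x)+F(x-v)$, and let $e_1,\dots,e_d$ be the coordinate vectors. Call a cell *inner* if $z_Q\pm2dh\,e_i\in\mathscr X$ for all $i$.

**Lemma 6** *For $f\in\mathscr F_3$, there are numbers $\omega_Q\ge0$, one for each inner cell, with $\sum_Q\omega_Q\le CN^d$ and*

$$\|D_{\tau e_l}\theta_f(x)\|\le2\omega_Qh\tau\qquad\text{whenever }0\le\tau\le h\text{ and }x\pm he_l\in\hat Q .$$

*Proof.* We first construct a convex $C$-Lipschitz function $\phi$ with

$$\|D_v\theta_f(x)\|\le D_v\phi(x)\qquad\text{whenever }x\pm v\in\mathscr X. \tag{7}$$

The construction is that of the mixing lemma of Veselý and Zajíček (1989).

For each $S$ with $\Theta_S\ne\emptyset$, let $\theta^S(x)$ minimize $f(\cdot,x)$ over the affine space $\{s_j=0,\ j\in S\}$. By the implicit function theorem, its first and second derivatives are bounded by $C$. At every $x$, the solution $\theta_f(x)$ is one of the $\theta^S(x)$. Put

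$$\phi(x)=\sum_{S,S'}\|\theta^S(x)-\theta^{S'}(x)\|+C_4\|x\|^2 .$$

Fix $x$. By continuity, for all small $v$ we have $\theta_f(x+v)=\theta^S(x+v)$ and $\theta_f(x-v)=\theta^{S'}(x-v)$ for some $S,S'$ with $\theta^S(x)=\theta^{S'}(x)=\theta_f(x)$. Then

$$\|D_v\theta_f(x)\|\le\|D_v\theta^S(x)\|+\|(\theta^S-\theta^{S'})(x-v)\|\le C\|v\|^2+\big(D_v\|\theta^S-\theta^{S'}\|\big)(x).$$

By the triangle inequality, every term of the sum defining $\phi$ has second difference at least $-C\|v\|^2$. So for a large constant $C_4$, (7) holds at each $x$ for all small $v$.

For any unit vector $p$, the continuous function $\phi-p^\top\theta_f$ thus has nonnegative second differences at every point for small steps. Such a function is convex: if it exceeded a chord, its second differences would be negative at the first point of maximal excess. This proves (7) for all $v$, and (7) implies that $\phi$ is convex.

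Now set $\omega_Q=h^{-2}\sum_iD_{2dh\,e_i}\phi(z_Q)$. Along a row of inner cells in direction $e_i$, the second differences $D_{2dh\,e_i}\phi(z_Q)$ telescope to at most $4d$ first differences, each at most $Ch$ in absolute value. There are at most $dN^{d-1}$ rows, so $\sum_Q\omega_Q\le CN^d$.

Finally, subtract from $\phi$ a supporting affine function at $z_Q$, and call the result $\psi\ge0$. The values of $\psi$ at the points $z_Q\pm2dh\,e_i$ sum to $h^2\omega_Q$. The convex hull of these points contains $\hat Q$, so $\psi\le h^2\omega_Q$ on $\hat Q$. By convexity,

$$D_{\tau e_l}\phi(x)\le(\tau/h)D_{he_l}\psi(x)\le2\omega_Qh\tau .$$

Together with (7), this completes the proof. □

**Theorem 3** Under Conditions 1–3, $R_n^{\rm seq}\asymp n^{-4/d}$. The rate is attained by Algorithms 1 and 2 with the sequential design.

*Proof.* For the lower bound, take the least $N$ with $N^d\ge2n$, and run the algorithm with every solution reported as zero. Some cell has its interior missed with probability at least $1/2$. Use (6) for this cell, with $k$ replaced by $0$. By Lemma 4(a), the runs on $f_1$ and $f_2$ coincide with the all-zero run on that event. Lemma 4(b) gives an expected gap of at least $ch^4$ for one of them.

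For the upper bound, fix a cell $Q$ and let $u$ be its Taylor model. We show by induction on $l$ that Learn terminates on each $l$-slice $T$ and leaves $U_Q\le\eta_l$ on $T$. For $l=0$ this follows from the definition of $\mathscr V_Q$.

Let $l\ge1$ and $\varepsilon=\eta_{l-1}\ge h^2$. Consider the test in Refine$(T,[a,b])$. Every $u'\in\mathscr V_Q$ is within $\varepsilon$ of $u$ on the slices just learned. We claim that

$$\|u'-u\|\le C_5\varepsilon\quad\text{on }T_{[a,b]} \tag{8}$$

in each of the following three cases, with $C_5\ge1$ independent of $\Lambda$. The test then succeeds in these cases if $\Lambda\ge2C_5$.

*Case 1: $\tau\le h^2$.* The Lipschitz bound gives (8). In particular, the recursion terminates.

*Case 2: $Q$ is inner and $\omega_Q\tau\le h$.* Take four points at heights $a-\tau,a,b,b+\tau$ on a line in direction $e_l$ through $T$. By Lemma 6, the two second differences of $u$ have norm at most $2h^2+4C_1h^2$. Those of $u'$ are larger by at most $4\varepsilon$. Lemma 3(b) applies to both maps, and their linear interpolants differ by at most $\varepsilon$. This gives (8).

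*Case 3: $(a,b)$ contains no critical height.* We first define these heights. Recall the piecewise affine structure of $u$ (Bemporad et al. 2002). Each set of constraints with independent normals, treated as equalities, gives a solution and multipliers that are affine in $x$. That solution equals $u$ on the region where $J$ linear inequalities, expressing primal and dual feasibility, hold. By Carathéodory's theorem, these regions cover $\mathscr X$.

Intersect the regions with $T$, and split them according to the signs of $s_j(u)-2\varepsilon$. This covers $T$ by at most $4^J$ closed polytopes, each defined by at most $2J+2d$ inequalities. On each polytope $u$ is affine, and each slack $s_j(u)$ is either at most $2\varepsilon$ throughout or at least $2\varepsilon$ throughout. The *critical heights* are the $l$th coordinates of the vertices. There are at most $C$ of them, and they do not depend on $[a,b]$.

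Let $x\in T_{[a,b]}$ lie in the polytope $\mathscr P$. An extreme point of $\mathscr P\cap T_{[a,b]}$ with height in $(a,b)$ would be a vertex of $\mathscr P$. Hence $x=\sum_i\mu_ix^i$ is a convex combination of points of $\mathscr P\cap(T_a\cup T_b)$. The average $\bar\theta=\sum_i\mu_iu'(x^i)$ is within $\varepsilon$ of $u(x)$. If constraint $j$ is active at $u'(x^i)$, then $s_j(u(x^i))\le\varepsilon$. It follows that $s_j(u)\le2\varepsilon$ on $\mathscr P$, and so $s_j(\bar\theta)\le3\varepsilon$. Lemma 3(a) gives (8).

It remains to count the problems solved. Set $\omega_Q=N$ for cells that are not inner. By Case 3, at most $C$ intervals are bisected at each depth. By Cases 1 and 2, bisection occurs at no more than $C\log(2+\omega_Q)$ depths. Each $l$-slice therefore generates at most $C\log(2+\omega_Q)$ calls on $(l-1)$-slices, and the cell needs at most $C\log^d(2+\omega_Q)$ solutions.

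There are at most $CN^{d-1}$ cells that are not inner. By Lemma 6, the total number of solutions is at most

$$C\sum_{Q\text{ inner}}(1+\omega_Q)+CN^{d-1}\log^d(2+N)\le CN^d .$$

At the end, $U_Q\le\eta_d=O(h^2)$ on every cell, and Lemma 2 gives a gap of $O(N^{-4})$. □

**Remark 2** The mean gap also stops benefiting from smoothness. By the argument of Lemma 1, the minimizers of $F_1$ and $F_2$ are Lipschitz in $(y,\gamma)$. Under (6), they therefore remain $ch^2$ apart on a fixed fraction of the missed box. For uniformly distributed covariates, the worst-case mean gap is thus at least $cn^{-1-4/(d+k)}$ for fixed designs and $cn^{-1-4/d}$ for sequential designs, for every $q$. We do not claim that these two bounds are sharp. Since the box has probability of order $1/n$, our results do not limit fixed quantiles of the gap, such as the 95% quantile used by Luo et al. (2024).

## 4 AN ILLUSTRATIVE EXAMPLE

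The obstruction on grids can be checked by hand. Let $\Theta=[0,4]^2$ and $\theta=(w,t)$. Take a uniform grid of spacing $s$, and let $z$ be midway between two consecutive values of its first coordinate. With $y=x_1-z$, consider

$$f(\theta,x)=(w-y)^2+2t\,(2w-y-s/2)+\kappa t^2,\qquad\kappa\in\{9,36\}.$$

Both objectives are quadratic in $(\theta,x)$. At $(\max\{y,0\},0)$, the $\theta$-gradient is $2(\max\{-y,0\},\,|y|-s/2)$. This point is therefore optimal at every grid point, for both values of $\kappa$.

At $x_1=z$, the solution is $(0,s/(2\kappa))$, and a feasible decision has gap

$$w^2+4wt+\kappa\big(t-s/(2\kappa)\big)^2 .$$

The larger of the two gaps is smallest at $(w,t)=(0,s/36)$, where it equals $s^2/144$. Every predictor trained on the grid solutions thus loses at least $s^2/144$ on one of the two problems.

Table 1 shows how Theorems 1–3 depend on the number of decision variables.

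**Table 1:** The exponent $a$ in the minimax gap $n^{-a}$, for $d=4$ and $\Theta=[0,4]^{d_\theta}$.

| Design | $d_\theta=2$ | $d_\theta=3$ | $d_\theta=4$ | $d_\theta\ge5$ |
|---|---|---|---|---|
| Grid | 1/2 | 1/2 | 1/2 | 1/2 |
| Fixed | 4/5 | 2/3 | 4/7 | 1/2 |
| Sequential | 1 | 1 | 1 | 1 |

## 5 CONCLUSIONS

For smooth strongly convex objectives on a fixed polyhedron, the interiority assumption can be removed from the NN guarantee of Luo et al. (2024), but not from their faster KRR guarantee. When the predictor sees only optimal solutions, derivatives beyond the third do not improve the worst-case rate. The choice of design does. The best fixed-design exponent is set by the rank of the constraints, while sequential sampling attains $4/d$ for every rank. Our constants may grow quickly with the dimensions and the number of constraints. Their optimal size, the sharp rate for the mean gap, and the rates for curved feasible sets are not determined here.
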